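# POSSIBLE LIMITS OF THE EMPIRICAL PROCESS AND OF ITS DEPENDENT WILD BOOTSTRAP UNDER ABSOLUTE REGULARITY

Claude

*Autonomous unpublished manuscript*

We determine all tight weak limits of the empirical process of a stationary, absolutely regular sequence with uniform marginals when no mixing rate is imposed. They are exactly the continuous centered Gaussian processes that vanish at 0 and 1. We then study the dependent wild bootstrap for such sequences, assuming that the empirical process converges. For the three multiplier schemes of Doukhan *et al.* (2015) and bandwidths $l_n\to\infty$ with $l_n=o(n/\log^2n)$, the possible nonrandom bootstrap limits are exactly the sums of the true limit and an independent process of the same kind. If the true limit is not zero, these schemes never give an asymptotically oversized Kolmogorov-Smirnov test. This guarantee fails for multipliers sampled from a twice differentiable process. We find the exact worst-case size for compactly supported kernels. For analytic kernels, such as the quadratic spectral kernel, the size can tend to one along a subsequence.

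## 1. INTRODUCTION

Let $F_n$ be the empirical distribution function of a stationary sample with continuous marginal distribution function $F$, and let $G_n=\sqrt n(F_n-F)$. For independent data, $G_n$ converges to a time-changed Brownian bridge. Under absolute regularity with summable coefficients the limit is still Gaussian, but its covariance involves the dependence structure (Rio, 1998). Doukhan, Lang, Leucht and Neumann (2015) therefore adapted the dependent wild bootstrap of Shao (2010) to $G_n$. They proved its consistency under $\sum r^2\beta_X(r)<\infty$; see Bücher and Kojadinovic (2016) for strong mixing.

These results lead from a mixing rate to a limit. Here we ask the inverse question: which limits can $G_n$ and its bootstrap version have under absolute regularity? It turns out that nothing of the Brownian bridge has to survive except Gaussianity, continuity and the boundary values. The bootstrap can overestimate the limit by an arbitrary independent Gaussian summand. Whether it can also underestimate it depends on the smoothness of the multipliers.

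Prescribed limits for partial sums have been constructed in ergodic theory, for example by Burton and Denker (1987) and Thouvenot and Weiss (2012). There one chooses a single observable, and absolute regularity is not required. In our problem the marginal law is fixed and all indicators $\mathbb 1(X_t\le x)$ must be controlled together. Smooth limits of empirical processes occur under long memory, with a different normalization (Dehling and Taqqu, 1989). On the bootstrap side, Radulović (1996) showed that, under strong mixing, a central limit theorem for the standardized mean suffices for the moving block bootstrap. Hahn and Liao (2021) showed that bootstrap variances can only err upwards when the bootstrap law is consistent. We know of no earlier description of the possible limits.

Our constructions borrow three ideas. A filter can have $\sum p_k=1$ while $\sum kp_k^2$ is arbitrarily small; sums of the latter type govern absolute regularity of Gaussian sequences (Ibragimov and Rozanov, 1978, Chapter IV). Redrawing a small fraction of a sample can steer its discrepancy, as in the online thinning of Dwivedi *et al.* (2019). Rare pulses with sum zero can carry variance that a weak limit does not see (Herrndorf, 1983).

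Section 2 treats the empirical process, Section 3 the bootstrap and Section 4 the Kolmogorov-Smirnov test. All proofs are in Section 5.

## 2. ASSUMPTIONS, LIMITS OF THE EMPIRICAL PROCESS

We work under the following condition.

(B1) $(X_t)_{t\in\mathbb Z}$ is strictly stationary, $X_0$ is uniform on $[0,1]$, and $\beta_X(r)\to0$.

Here $\beta_X(r)$ is the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge r}$ and the product of their laws. We write $\|\cdot\|$ for the supremum norm on $[0,1]$. Convergence in distribution refers to this norm, and limits are always understood to be tight, as in van der Vaart and Wellner (1996). A *Gaussian bridge* is a centered Gaussian process on $[0,1]$ with continuous paths vanishing at 0 and 1. The zero process is included. Put $b(r)=(\log\log r)/\sqrt{\log r}$.

**Theorem 2.1.**

(i) If (B1) holds and $G_n\xrightarrow{d}G$, then $G$ is a Gaussian bridge.

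(ii) Let $G$ be any Gaussian bridge and $\epsilon\in(0,1)$. There are a sequence satisfying (B1) and an i.i.d. sequence $(X_t^0)$ such that $G_n\xrightarrow{d}G$ and
$$P(X_t\ne X_t^0)\le\epsilon,\qquad \beta_X(1)\le\epsilon,\qquad \beta_X(r)=O(b(r)).\tag{2.1}$$

**Remark 1.**

(i) By the quantile transformation, the possible limits for a general continuous $F$ are the processes $G\circ F$.

(ii) Summable coefficients exclude many limits. In that case,
$$\sum_{k=1}^{2^m}\operatorname{var}\big(G(k2^{-m})-G((k-1)2^{-m})\big)=\sum_{r\in\mathbb Z}\big\{P(\lceil2^mX_0\rceil=\lceil2^mX_r\rceil)-2^{-m}\big\}.$$
The terms with $r\neq0$ are bounded by $\beta_X(|r|)$, so the sum tends to $1+2\sum_{r\ge1}P(X_0=X_r)\in[1,\infty)$. This rules out the zero process, a normal multiple of $\sin\pi x$, and fractional Brownian bridges with Hurst index other than $1/2$. All of them occur in Theorem 2.1. We do not characterize the limits under summability, and we do not claim that the rate in (2.1) is optimal.

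## 3. LIMITS OF THE BOOTSTRAP PROCESS

### 3.1. The multipliers

The next condition is that of Doukhan *et al.* (2015), normalized to unit variance.

(B2) For each $n$, $(\varepsilon_{t,n})_{t\in\mathbb Z}$ is a stationary centered Gaussian sequence with variance one, independent of the data. We have $\operatorname{cov}(\varepsilon_{0,n},\varepsilon_{1,n})\to1$ and $\sum_r|\operatorname{cov}(\varepsilon_{0,n},\varepsilon_{r,n})|=O(l_n)$, where the integers $l_n$ satisfy $l_n\to\infty$ and $l_n/n\to0$.

With $Y_t(x)=\mathbb 1(X_t\le x)-x$, the bootstrap process is
$$G_n^*=G_n^{*,0}-\bar\varepsilon_nG_n,\qquad G_n^{*,0}=n^{-1/2}\sum_{t=1}^n\varepsilon_{t,n}Y_t.$$
Since $E\bar\varepsilon_n^2=O(l_n/n)$, the two processes are asymptotically equivalent whenever $G_n$ converges. Convergence in distribution *in probability* means that the bounded Lipschitz distance between the conditional law and a nonrandom limit law tends to zero in probability.

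Doukhan *et al.* use three schemes. DWB1 is autoregressive with coefficient $e^{-1/l_n}$. DWB2 and DWB3 are moving averages of length $l_n$ with rectangular and triangular weights. We consider two overlapping classes.

(B3) The covariances of the multipliers vanish from lag $l_n$ on, or the multipliers are those of DWB1.

(B4) $\varepsilon_{t,n}=U(t/l_n)$, where $U$ is a stationary Gaussian process with a continuous, integrable covariance function $\kappa$.

The relevant characteristic is the least variance of an affine combination of a short stretch of multipliers:
$$\vartheta_n(\theta)=\min\Big\{\operatorname{var}\Big(\sum_{0\le t\le\theta l_n}b_t\varepsilon_{t,n}\Big):\sum b_t=1\Big\},\qquad \vartheta=\lim_{\theta\downarrow0}\liminf_{n\to\infty}\vartheta_n(\theta).$$

**Lemma 3.1.** Suppose that (B2) holds. For DWB1–3 we have $\vartheta=1$. Under (B4), $\vartheta<1$ if $U$ is twice differentiable in mean square, and $\vartheta=0$ if $\kappa$ is real analytic.

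### 3.2. Asymptotics

We begin with a lower bound that needs no mixing rate.

**Theorem 3.1.** Suppose that (B1), (B2) and (B3) hold and that $G_n\xrightarrow{d}G$. Let $\Sigma$ be the covariance matrix of $G$ at finitely many points and $\Sigma_n^*$ the conditional covariance matrix of $G_n^{*,0}$ at these points. Then
$$\sup_{|u|=1}\big(\vartheta\,u'\Sigma u-u'\Sigma_n^*u\big)_+\xrightarrow{P}0.\tag{3.1}$$
Moreover, $P^*(\|G_n^*\|>c)\ge P(\sqrt\vartheta\,\|G\|>c)-o_P(1)$ for every $c$.

For the three standard schemes, this is the only restriction.

**Theorem 3.2.**

(i) Suppose that (B1) and (B2) hold with one of DWB1–3. If $G_n\xrightarrow{d}G$, and $G_n^*\xrightarrow{d}G^*$ in probability, then $G^*$ has the law of $G+G'$ for a Gaussian bridge $G'$ independent of $G$.

(ii) Let $G,G'$ be independent Gaussian bridges and $\epsilon\in(0,1)$. There is a sequence satisfying (B1) and (2.1) such that $G_n\xrightarrow{d}G$ and
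$$G_n^*\xrightarrow{d}G+G'\quad\text{in probability}$$
for all multipliers satisfying (B2) with $l_n=o(n/\log^2n)$. If $G'=0$, this holds for all multipliers satisfying (B2).

For smoother multipliers, the factor $\vartheta$ in Theorem 3.1 cannot be improved.

**Theorem 3.3.** Fix multipliers satisfying (B2) and (B4), and a Gaussian bridge $G$. There is a sequence satisfying (B1) such that $G_n\xrightarrow{d}G$ and, along a subsequence, $G_n^*\xrightarrow{d}\sqrt\vartheta\,G$ in probability.

**Remark 2.** A short disturbance of the data with sum zero is invisible to $G_n$. It enters the bootstrap sum through the increments of the multipliers. If these increments reveal part of the level of the multipliers, the disturbance can cancel part of the bootstrap sum. The number $\vartheta$ is the variance that they leave unexplained.

## 4. APPLICATION TO THE KOLMOGOROV-SMIRNOV TEST

Fix $\gamma\in(0,1)$ and a Gaussian bridge $G\ne0$. Let $c_\gamma$ be the $(1-\gamma)$-quantile of $\|G\|$ and $t_\gamma^*$ the conditional $(1-\gamma)$-quantile of $\|G_n^*\|$. Define the worst asymptotic size
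$$s_\gamma(G)=\sup\ \limsup_{n\to\infty}P(\|G_n\|>t_\gamma^*),$$
where the supremum runs over all sequences satisfying (B1) and $G_n\xrightarrow{d}G$.

**Corollary 4.1.** Suppose that (B2) holds. Under (B3),
$$s_\gamma(G)\le P\big(\|G\|>\sqrt\vartheta\,c_\gamma\big),$$
and under (B4) the reverse inequality holds. In particular:

(i) $s_\gamma(G)=\gamma$ for DWB1–3.

(ii) Equality holds under (B4) if $\kappa$ is supported in $[-1,1]$.

(iii) Under (B4), $s_\gamma(G)>\gamma$ if $U$ is twice differentiable in mean square, and $s_\gamma(G)=1$ if $\kappa$ is real analytic.

The last case includes $\kappa(u)=e^{-u^2}$ and the quadratic spectral kernel $3(\sin u-u\cos u)/u^3$, even when $G$ is the Brownian bridge. The sequences responsible lie outside the mixing assumptions of Doukhan *et al.* (2015).

## 5. PROOFS

For real weights $a=(a_t)$, let $|a|$ be the Euclidean norm, $(\nabla a)_t=a_t-a_{t-1}$ and $\hat a(\omega)=\sum a_te^{it\omega}$. For random functions $Z_t$ put
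$$Z(a)=\sum_ta_tZ_t,\qquad [Z]=\sup\{E\|Z(a)\|:\ |a|\le1,\ a\text{ finitely supported}\}.$$
If $[Z]<\infty$, the map $a\mapsto Z(a)$ extends continuously to $\ell^2$.

A sequence of finitely supported weights, independent of all other variables, is called *slow* if $|a|=O_P(1)$ and $|\nabla a|=o_P(1)$. We have $G_n=Y(a)$ for the *flat weights* $n^{-1/2}\mathbb 1(1\le t\le n)$. Likewise $G_n^{*,0}=Y(a)$ for the *bootstrap weights* $n^{-1/2}\varepsilon_{t,n}\mathbb 1(1\le t\le n)$. Both are slow. The covariance matrix of the bootstrap weights has trace one and norm $O(l_n/n)$. Hence the Gram matrix of two independent copies tends to the identity in probability.

We use two standard facts. First, for fixed points $x_t$ and independent random signs $\sigma_t$, ordering the points and applying Doob's and Khinchine's inequalities gives
$$E\Big\|\sum\sigma_ta_t\mathbb 1(x_t\le\cdot)\Big\|^4\le C|a|^4.\tag{5.1}$$

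Second, let $R_n$ have continuous paths and satisfy $\|G_n^*-R_n\|=o_P(1)$. Let $R_n'$ be its version with an independent copy of the multipliers. If $(R_n,R_n')$ converges in law to two independent copies of $G^*$, then $G_n^*\xrightarrow{d}G^*$ in probability. Indeed, $E^*f(R_n)\to Ef(G^*)$ in $L_2$ for bounded continuous $f$, and $C[0,1]$ is separable. We call this the *two-copy criterion*; the device goes back to Hoeffding (1952).

**Lemma 5.1.** Let $\xi$ be stationary, and let $\xi_t'$ be a time-invariant function of $(\xi_s,\nu_s)_{s\le t}$, where $\nu$ is i.i.d. and independent of $\xi$. Let $(\tilde\xi_t')_{t\ge1}$ be a function of $(\xi_s,\nu_s)_{s\ge1}$. Suppose that the conditional laws of $(\xi_t')_{t\ge1}$ and $(\tilde\xi_t')_{t\ge1}$, given $\xi$ and $(\nu_s)_{s\le0}$, have expected total variation distance at most $\tau$. Then $\beta_{(\xi,\xi')}(r)\le\beta_\xi(r)+2\tau$ for all $r\ge1$.

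*Proof.* The sequences $(\xi_t,\xi'_t)_{t\le1-r}$ and $(\xi_t,\tilde\xi'_t)_{t\ge1}$ arise from the corresponding parts of $\xi$ by independent randomizations. Their joint law is therefore within $\beta_\xi(r)$ of the product of its marginals. Replacing $\tilde\xi'$ by $\xi'$ moves the joint law and this product by at most $\tau$ each. □

All constructions rest on the next result, which makes an empirical process follow a given signal. Fix a Gaussian bridge $G$ and $\epsilon\in(0,1)$, and put $\eta_d=\epsilon6^{-d}$. Let $\Pi_d$ denote linear interpolation at the multiples of $2^{-m_d}$, where $m_1<m_2<\cdots$ are so large that
$$2^{-m_d/4}+E\|G-\Pi_dG\|\le\eta_d.$$
Let $\mathcal P_d$ be the space of such interpolants that vanish at 0 and 1, and put $\delta_d=\eta_d^22^{-m_d}/16$.

**Proposition 5.1.** Let $S_t=(W_t,H_t^1,H_t^2,\dots)$ be stationary, with $W_t$ i.i.d. copies of $G$. Suppose that $H_t^d\in\mathcal P_d$ is centered, that $\|H_t^d\|\le\delta_d$, and that $(W,H^1,\dots,H^d)$ is finitely dependent for each $d$. Put $H=\sum_dH^d$. On an extended probability space there is a stationary sequence $X$ with uniform marginals such that:

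(a) $\|Y(a)-W(a)-H(a)\|=o_P(1)$ for all slow weights.

(b) $\beta_X(1)\le\beta_S(1)+\epsilon/2$, and $\beta_X(r)\le\beta_S(\lceil r/2\rceil)+b(r)$ for large $r$.

(c) $P(X_t\ne X_t^0)\le\epsilon$ for an i.i.d. sequence $X^0$.

*Proof.*

*Step 1: construction.* Let $X^0$ be i.i.d. uniform and independent of $S$. We construct sequences $X^d$ with uniform marginals. Write $Y^d$ for their centered indicators and
$$Z^d=Y^d-W-\sum_{e\le d}H^e.$$
At stage $d$, put $\rho=\eta_d^2$ and take a large integer $T=T_d$. Let $p_k=1/(k\Lambda)$ for $T<k\le T^2$, where $\Lambda\sim\log T$ makes $\sum p_k=1$. Then $|p|^2\le1/T$ and $\sum kp_k^2=1/\Lambda$. Let $\chi$ truncate the grid values of a function in $\mathcal P_d$ at $\pm2^{-m_d}/16$. Define
$$D_t=\sum_kp_k\Pi_dZ^{d-1}_{t-k},\qquad L_t=\frac{H_t^d}{\rho}+\sum_{e<d}H_t^e-\chi(D_t/\rho)+E\chi(D_0/\rho).$$
Each of the four terms of $L_t$ has slope at most $1/8$. Thus $x+L_t(x)$ is a distribution function with density at least $1/2$.

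Given $S$ and the earlier stages, draw $V_t$ from this distribution, independently over $t$. Do so by first drawing a grid cell and then an independent uniform position in it. Let $B_t$ be independent Bernoulli($\rho$) variables. Put $X_t^d=V_t$ if $B_t=1$, and $X_t^d=X_t^{d-1}$ otherwise.

Since $EL_t=0$, the marginals remain uniform. By induction, $X^d$ and $Z^d$ are stationary and finitely dependent. By the Borel-Cantelli lemma, $X_t^d$ eventually equals a limit $X_t$, and (c) holds.

Below, $C$ denotes constants independent of $d$. Constants $K$ may depend on $d$ and on the earlier stages, but not on $T$.

*Step 2: a recursion.* Let $N_t$ be $Y_t^d$ minus its conditional mean given $S$ and the earlier stages. Let $\mathcal E_t$ be $D_t-\rho\chi(D_t/\rho)$ minus its expectation. With $(P_da)_s=\sum_kp_ka_{s+k}$, the definitions give
$$Z^d(a)=Z^{d-1}(a)-\Pi_dZ^{d-1}(P_da)+\Delta^d(a),\qquad \Delta^d=N+\mathcal E-\rho(Z^{d-1}+W).\tag{5.2}$$
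Conditional symmetrization and (5.1) yield $E\|N(a)\|\le CE(\sum a_t^2B_t)^{1/2}$, so $[N]\le C\eta_d$.

The sequence $\Pi_dZ^{d-1}$ is centered, finite-dimensional and finitely dependent, and it has all moments. Splitting it into i.i.d. subsequences gives
$$E\|\Pi_dZ^{d-1}(a)\|^6\le K|a|^6.\tag{5.3}$$
The truncation error vanishes unless $\|D_0\|>\delta_d$. Hence $E\|\mathcal E_0\|^2\le KE\|D_0\|^6\le KT^{-3}$. Since $\mathcal E$ has dependence range at most $T^2+K$, we get $[\mathcal E]^2\le K/T$. Take $T$ so large that $[\mathcal E]\le\eta_d$. As $\Pi_d$ and $P_d$ are contractions, (5.2) implies
$$[Z^d]\le C3^d,\qquad [\Delta^d]\le C\eta_d.\tag{5.4}$$

*Step 3: mixing.* Let $\beta_d$ be the coefficient of $(S,X^0,\dots,X^d)$. Apply Lemma 5.1, with a modified future obtained by dropping the terms $k\ge t$ from $D_t$. The densities of the $V_t$ are at least $1/2$ and are Lipschitz functions of $D_t$. By (5.3), the expected Kullback-Leibler divergence between the two futures is at most
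$$K\sum_{t\ge1}\sum_{k\ge t}p_k^2=K/\Lambda.$$
By Pinsker's inequality, a sufficiently large $T_d\ge\max(2T_{d-1},100)$ ensures
$$\beta_d(r)\le\beta_{d-1}(r)+\eta_d\,b(4T_d^2)\qquad\text{for all }r.$$

The first $d$ stages look back at most $2T_d^2$ time steps, so $\beta_d(r)\le\beta_S(r-2T_d^2)$ for $r>2T_d^2$. Use this bound for the last $d$ with $4T_d^2\le r$, and the displayed bound for later stages. The function $b$ is decreasing and less than one in the relevant range, and $\sum\eta_d=\epsilon/5$. Thus the bounds in (b) hold for all sufficiently late stages. They pass to $X$, since finite-dimensional laws converge in total variation.

*Step 4: proof of (a).* We choose frequencies $\omega_d$ along with the stages, starting from $\omega_0=\pi$. By summation by parts, a large $T_d$ also ensures
$$|\hat p(\omega)|\le\eta_d\qquad(\omega_{d-1}\le|\omega|\le\pi).$$
Let $r_{d-1}\ge1$ be a dependence range of $X^{d-1}$. Choose $\omega_d<\omega_{d-1}/2$ such that $r_{d-1}\omega_d\le\eta_d^4$ and $|1-\hat p(\omega)|\le\eta_d$ for $|\omega|\le\omega_d$.

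Suppose that $|a|\le1$ and that $\hat a$ is supported in $[-\omega_d,\omega_d]$. Then $\max a_t^2\le\omega_d$. Given the cells of length $2^{-m_d}$ containing the $X_t^{d-1}$, their relative positions in these cells are i.i.d. uniform, because the earlier stages use only coarser cells. Symmetrization and (5.1) in each cell give
$$E\|(1-\Pi_d)Y^{d-1}(a)\|^4\le C\sum_{s,t}a_s^2a_t^2\,P(X_s^{d-1},X_t^{d-1}\text{ share a cell})\le C\eta_d^4.$$
Therefore $E\|(1-\Pi_d)Z^{d-1}(a)\|\le C\eta_d$. Since $|a-P_da|\le\eta_d$, (5.2) and (5.4) show that
$$E\|Z^d(a)\|\le C2^{-d}.\tag{5.5}$$
This also holds for $d=0$.

Call $\{\omega_{j+1}<|\omega|\le\omega_j\}$ band $j$, and let $|a|\le1$ with $\hat a$ supported in this band. Then (5.5) for $Z^j$ applies to both $a$ and $P_{j+1}a$, so $E\|Z^{j+1}(a)\|\le C2^{-j}$. For $d\ge j+2$ we have $|P_da|\le\eta_d$, so $E\|Z^d(a)-Z^{d-1}(a)\|\le C2^{-d}$. Consequently, $E\|Z^d(a)\|\le C2^{-j}$ for all $d\ge j$.

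Now let $a$ be finitely supported. Split it into its parts in the bands $j<d$ and a remainder covered by (5.5). The part in band $j$ has norm at most $\min(|a|,2|\nabla a|/\omega_{j+1})$. Letting $d\to\infty$, Fatou's lemma gives
$$E\|Y(a)-W(a)-H(a)\|\le C\sum_{j\ge0}2^{-j}\min\big(|a|,\,|\nabla a|/\omega_{j+1}\big).$$
Conditioning on the weights proves (a). □

*Proof of Theorem 2.1*

(i) Fix a linear combination of coordinates of $G_n$, with limit $\xi$. Split a sample of size $kn$ into $k$ blocks and delete $\lfloor n^{1/4}\rfloor$ terms from each. The summands are bounded and the shortened blocks are asymptotically independent. Hence $\xi$ has the law of $k^{-1/2}(\xi_1+\dots+\xi_k)$ for independent copies $\xi_j$ and every $k$. So $\xi$ is centered normal.

A tight limit lives on a separable set of càdlàg functions, and all jumps of these functions lie in one countable set. For fixed $x$, the functions continuous at $x$ form a closed set containing $G_n$ almost surely. Thus $G$ is continuous. Clearly $G(0)=G(1)=0$.

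(ii) Apply Proposition 5.1 with $H=0$. For flat weights, $W(a)$ has the law of $G$. □

*Proof of Lemma 3.1*

Put $w=\lfloor\theta l_n\rfloor$. If a variable $Z$ has the same covariance $v$ with each of $\varepsilon_0,\dots,\varepsilon_w$, then $\vartheta_n(\theta)\ge v^2/\operatorname{var}Z$.

For DWB1 with coefficient $\varrho$, take $Z=\varepsilon_0+\varepsilon_w+(1-\varrho)\sum_{0<t<w}\varepsilon_t$. Then $v=1+\varrho$ and $\vartheta_n(\theta)\ge(1+\varrho)/(2+\theta)$.

For DWB2 and DWB3, write $\varepsilon_t=\sum c_k\zeta_{t-k}$ with i.i.d. standard normal $\zeta_s$. The weights are symmetric, $\max c_k^2=O(1/l_n)$, and their second differences vanish except at six or fewer indices. Obtain $f$ from $c$ by setting to zero all weights within distance $w$ of these indices, and let $Z=\sum f_k\zeta_{-k}$. On $|t|\le w$, the function $\operatorname{cov}(Z,\varepsilon_t)=\sum f_kc_{k+t}$ is affine and even, hence equal to $|f|^2$. Thus $\vartheta_n(\theta)\ge|f|^2\ge1-C\theta-o(1)$.

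Under (B4), let $\mathcal A_\theta$ be the closed affine hull in $L_2$ of $\{U(u):0\le u\le\theta\}$. By mean square continuity, $\vartheta_n(\theta)$ tends to the least variance in $\mathcal A_\theta$. By the parallelogram law, the minimizers converge as $\theta\downarrow0$ to a variable
$$\tilde U(0)\in\bigcap_{\theta>0}\mathcal A_\theta,\qquad\operatorname{var}\tilde U(0)=\vartheta.\tag{5.6}$$
If $U$ is twice differentiable, every $\mathcal A_\theta$ contains $U(0)+cU''(0)$ for all $c$. Hence $\vartheta\le1-\kappa''(0)^2/\kappa^{(4)}(0)<1$.

If $\kappa$ is analytic, so is the $L_2$-valued function $U$. Then $\mathcal A_\theta$ contains every $U(u)$. It therefore contains long averages of $U$, whose variances tend to zero. □

The lower bound needs a truncated form of the additivity of variances.

**Lemma 5.2.** Given $N$, $K$ and $\delta>0$, there is an $M$ with the following property. For independent random vectors $z_1,\dots,z_N$ in any Euclidean space, with independent copies $\tilde z_j$,
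$$E\min\Big(\Big|\sum z_j\Big|^2,M\Big)\ge\min\Big\{K,\ \frac12\sum_jE\min(|z_j-\tilde z_j|^2,1)-\delta\Big\}.$$

*Proof.* Take $M=(2N+1)^2R^2$ with $R$ large, and suppose that the left side is less than $K$. Then $P(|\sum z_j|>R)\le K/R^2$. By Fubini's theorem there are points $e_j$ with $P(|z_j-e_j|>R)\le K/R^2$.

The event $\Omega=\bigcap_j\{|z_j-e_j|\le R\}$ meets $\{|\sum z_j|\le R\}$, so $|\sum z_j|^2\le M$ on $\Omega$. Given $\Omega$, the vectors remain independent and their variances add. With $\tilde\Omega$ the same event for the copies, the left side is therefore at least
$$\frac12\sum_jE\big[|z_j-\tilde z_j|^2;\Omega\cap\tilde\Omega\big]\ge\frac12\sum_jE\min(|z_j-\tilde z_j|^2,1)-\frac{N^2K}{R^2}.\qquad\square$$

*Proof of Theorem 3.1*

Let $y_t$ be the vector of values of $Y_t$ at the given points. First suppose that the covariances vanish from lag $l=l_n$ on. By the Fejér-Riesz theorem, they are those of a moving average with weights $c_1,\dots,c_l$. Thus
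$$n\,u'\Sigma_n^*u=\sum_s\Big(\sum_{t=1}^nc_{t-s}u'y_t\Big)^2.$$
Fix a small $\theta$ and a large $N$, and put $w=\lfloor\theta l\rfloor$. Cut the sample into windows, each made of $N$ blocks of length $w$. For the first window define a matrix $Q_1$ by $u'Q_1u=|z|^2$, where
$$z=(Nw)^{-1/2}\Big(\sum_tc_{t-s}u'y_t\Big)_{0\le s\le Nw-l}.$$
Define $Q_2,Q_3,\dots$ by shifting. Each depends only on its own window, and $\Sigma_n^*-(Nw/n)\sum_iQ_i$ is positive semidefinite.

Delete $\lfloor l^{1/4}\rfloor$ terms from the end of each block. This changes $z$ by $o(1)$, uniformly in the data and in $|u|=1$. Up to $o(1)$ in total variation, the shortened blocks are independent. Let $z_j$ be the contribution of block $j$ to $z$, and $s_j$ its sum of the $y_t$.

All but $C/\theta$ blocks are at distance at least $l$ from the ends of the window. For these, the definition of $\vartheta_n(\theta)$ gives
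$$|z_j-\tilde z_j|^2\ge\vartheta_n(\theta)\,\frac{(u'(s_j-\tilde s_j))^2}{Nw}.$$
Also $(s_j-\tilde s_j)/\sqrt w\xrightarrow{d}\mathcal N(0,2\Sigma)$. Given $\delta>0$, we can therefore choose $\theta$, then $N$, then $M$ from Lemma 5.2, so that for large $n$
$$E\min(u'Q_1u,M)\ge\vartheta\,u'\Sigma u-\delta\qquad\text{for all }|u|=1.\tag{5.7}$$

The sets $\{Q:u'Qu>v\}$ are half-spaces and form a Vapnik-Chervonenkis class. Hence the average of $\min(u'Qu,M)$ over $q$ independent copies of $Q_1$ deviates from its mean, uniformly in $u$, by at most $CM/\sqrt q$ in expectation. Arrange all but $O(q)$ windows in groups of $q$ nonadjacent ones. Each group is within $q\beta_X(w)=o(1)$ of independence. Letting $n\to\infty$ and then $q\to\infty$, we obtain (3.1) from (5.7).

For DWB1 use
$$\varrho^{|r|}=\sum_{L\ge1}L\varrho^{L-1}(1-\varrho)^2\,(1-|r|/L)_+.$$
This makes $\Sigma_n^*$ a convex combination of DWB2 matrices. The total weight on $\sqrt{l_n}\le L\le\sqrt{nl_n}$ tends to one. The left side of (3.1) is bounded and convex in $\Sigma_n^*$, and its expectation tends to zero uniformly over these $L$. This proves (3.1).

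By Anderson's (1955) inequality, enlarging the covariance matrix of a centered Gaussian vector stochastically increases its norm. Apply this to $\Sigma_n^*+\delta I$ and $\vartheta\Sigma$, let $\delta\downarrow0$, and let the finite set of points become dense. This gives the last assertion. □

The remaining constructions use pulses. For $qw\le1/2$, a *$(q,w)$-pattern* is the sequence $J_s=I_s\prod_{u=1}^w(1-I_{s-u})$, with i.i.d. Bernoulli($q$) variables $I_s$. Its rate $\lambda=EJ_s$ lies in $[q/2,q]$. We have $J_sJ_{s'}=0$ for $0<|s-s'|\le w$, and independence at larger lags. Hence
$$\operatorname{var}\Big(\sum a_sJ_s\Big)\le2\lambda|a|^2.\tag{5.8}$$

A *pulse train* is $\sum_sJ_s\psi(t-s)M_s$, where the marks $M_s$ are stationary random functions, $\psi$ is supported in $[0,w)$ and $\sum\psi=0$. Its pulses do not overlap. If $H$ is a sum of pulse trains with $\sum_iq_iw_i<\infty$, then
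$$\|H(a)\|=O_P(n^{-1/2})\quad\text{for flat weights.}\tag{5.9}$$
Indeed, only pulses covering time 1 or time $n$ contribute, and almost surely only finitely many cover a given time.

*Proof of Theorem 3.2*

(i) The conditional laws are centered Gaussian, so $G^*$ is centered Gaussian and $\Sigma_n^*$ converges in probability to its covariance matrix. Continuity of $G^*$ follows as in Theorem 2.1. By Theorem 3.1 and Lemma 3.1, $\operatorname{cov}G^*-\operatorname{cov}G$ is the covariance of a centered Gaussian process $G'$. Its increment variances are dominated by those of the continuous Gaussian process $G^*$. It therefore has a continuous version (Marcus and Shepp, 1972).

(ii) Choose $m_d$ so that also $E\|G'-\Pi_dG'\|\le\eta_d$. Put
$$\phi_i=2^{-i}\mathbb 1_{[0,2^i)},\qquad\psi_i=2^{-i}\big(\mathbb 1_{[0,2^{i-1})}-\mathbb 1_{[2^{i-1},2^i)}\big),$$
so that $|\hat\psi_i|^2=|\hat\phi_{i-1}|^2-|\hat\phi_i|^2$. Take independent $(i^{-2}2^{-i},2^i)$-patterns $J_{i,s}$ with rates $\lambda_i$, and independent copies $W'_{i,s}$ of $G'$, all independent of $W$. Define
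$$h_t=\sum_{i>i_0}\lambda_i^{-1/2}\sum_sJ_{i,s}\psi_i(t-s)W'_{i,s}.$$

Choose $A_d$ with $2^{m_d}E[\|G'\|^2;\|G'\|>A_d]\le\eta_d^2$. Then choose $8/\epsilon\le i_0<i_1<\cdots$ with $A_d\sum_{i>i_{d-1}}\lambda_i^{-1/2}2^{-i}\le\delta_d$. Let $H^d$ consist of the levels $i_{d-1}<i\le i_d$ of $h$, with $W'$ replaced by $\Pi_dW'\mathbb 1(\|W'\|\le A_d)$.

Proposition 5.1 applies. Level $i$ is independent across gaps of length $2^{i+1}$. Its future agrees with the one obtained by putting $I_s=0$ for $s\le0$, except with probability $2i^{-2}$. By Lemma 5.1,
$$\beta_S(r)\le\sum_{i>i_0,\ 2^{i+1}>r}4i^{-2}.$$
This gives (2.1), and (5.9) gives $G_n\xrightarrow{d}G$.

Put $c_{i,s}(a)=\sum_ta_t\psi_i(t-s)$. For deterministic weights, the choices of $m_d$ and $A_d$ yield
$$E\|H(a)-h(a)\|\le\sum_d2\eta_d\Big(\sum_{i_{d-1}<i\le i_d}\sum_sc_{i,s}(a)^2\Big)^{1/2}.$$
Each root is at most $\min(|a|,K_d|\nabla a|)$ for a constant $K_d$. Hence $\|G_n^*-W(a)-h(a)\|=o_P(1)$ for the bootstrap weights.

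Let $a'$ be either $a$ or an independent copy. Given the weights and patterns, $h(a)$ and $h(a')$ are jointly Gaussian. Their cross-covariance is $V\operatorname{cov}G'$, where
$$V=\sum_{i>i_0}\sum_s\lambda_i^{-1}J_{i,s}\,c_{i,s}(a)c_{i,s}(a').$$
Since the weights are slow,
$$E(V\mid a,a')=\frac1{2\pi}\int_{-\pi}^{\pi}\hat a\,\overline{\hat a'}\,|\hat\phi_{i_0}|^2=\langle a,a'\rangle+o_P(1).$$
As $E|\hat a(\omega)|^2=O(l_n)$, the levels $i>\log_2n$ contribute $O(l_n/n)$ to $V$ in $L_1$.

For the other levels, $c_{i,s}(a)$ is normal with variance $O(2^{-i}l_n/n)$, and these variances sum to at most one. Also $\lambda_i^{-1}\le2i^22^i$. By (5.8), the expected conditional variance of their contribution is $O(l_n\log^2n/n)=o(1)$. Thus $V-\langle a,a'\rangle=o_P(1)$, and the two-copy criterion finishes the proof. If $G'=0$, then $h=0$ and no estimate of $V$ is needed. □

*Proof of Theorem 3.3*

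Let $\tilde U$ be the stationary process obtained by shifting the variable in (5.6), and put $\bar U=U-\tilde U$. Both processes are mean square continuous and have spectral densities. For every $\theta$, $\bar U(0)$ lies in the closed span of the increments of $U$ on $[0,\theta]$.

Take $\epsilon=1/2$. At stage $d$, write $\eta=\eta_d$ and choose successively:

- $\alpha_2>0$ with $E(\bar U(u)-\bar U(0))^2\le\eta^2$ for $0\le u\le\alpha_2$;
- $\alpha_1\in(0,\alpha_2)$ with $2^{m_d}/\log(\alpha_2/\alpha_1)\le\eta^4$;
- $\alpha_0=\eta^22^{-m_d}\alpha_1$ and $\theta=\eta\alpha_0$;
- a continuous function $g$ on $[0,\theta]$ with $\int g=0$ and $E(\int gU-\bar U(0))^2\le\eta^2$.

Finally take $n=n_d$ large enough for the estimates below, and put $l=l_n$.

Let $p_k$ be probabilities proportional to $1/k$ on $\alpha_1l<k\le\alpha_2l$. Let $J$ be a $(q,w)$-pattern with $q=1/(\alpha_0l)$ and $w=\lceil\theta l\rceil$, so that $qw\le2\eta$. Extend $g$ by zero and put $\psi(u)=\int_{u/l}^{(u+1)/l}g$. The pattern and further i.i.d. copies $W_s'$ of $G$ are drawn independently at each stage. Define
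$$D_s=\sum_kp_k\Pi_dW_{s-k},\qquad M_s=\lambda^{-1}D_s+\eta\lambda^{-1/2}\Pi_dW_s',$$
$$R_s=J_sM_s\mathbb 1(\|M_s\|\le l^{3/4}),\qquad H_t^d=-\sum_s\psi(t-s)R_s.$$
Then $H_t^d$ is centered. Since $\max|\psi|=O(1/l)$, we have $\|H_t^d\|\le\delta_d$ for large $n$.

*Mixing.* Apply Lemma 5.1, putting $I_s=0$ and $W_s=0$ for $s\le0$ in the modified future. The first change matters with probability at most $2qw$. The second shifts the means of the conditionally Gaussian marks at the pulse sites. Its expected Kullback-Leibler cost is at most
$$2^{m_d}\eta^{-2}\sum kp_k^2\le2\eta^2.$$
Thus stage $d$ raises each mixing coefficient by at most $C\eta_d$. Any finite number of stages is finitely dependent, so $\beta_S(r)\to0$. Proposition 5.1 and (5.9) now give a sequence satisfying (B1) with $G_n\xrightarrow{d}G$.

*The bootstrap sum.* First, $[R-D]\le C\eta$. Indeed, $R_s-D_s$ consists of three terms.

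- By (5.8), the term $(J_s/\lambda-1)D_s$ has $[\,\cdot\,]^2\le C2^{m_d}|p|^2/\lambda\le C\eta^2$.
- The term $\eta\lambda^{-1/2}J_s\Pi_dW_s'$ has $[\,\cdot\,]\le\eta E\|G\|$.
- The truncation error is centered and $O(l)$-dependent. Its second moment is exponentially small in $\sqrt l$, because $M_s$ is Gaussian of order $\sqrt l$.

Let $a$ be the bootstrap weights for sample size $n_d$. Define $\bar a$ and $\tilde a$ in the same way from $\bar U$ and $\tilde U$. Put $c_s=\sum_u\psi(u)a_{s+u}$ for $1\le s\le n-w$, and $c_s=0$ otherwise. Except with probability $2qw$, no pulse meets an end of the sample, and then $H^d(a)=-R(c)$.

With $(Pa)_s=\sum_kp_ka_{s+k}$, the choices of $g$ and $\alpha_2$ give
$$E|c-\bar a|^2+E|P\bar a-\bar a|^2\le C\eta^2.$$
Since $D(c)=\Pi_dW(Pc)$, it follows that $E\|R(c)-W(\bar a)\|\le C\eta$.

The other stages are negligible. For $e<d$, the pulses have sum zero, so $E\|H^e(a)\|\le K_eE|\nabla a|$. The sum over $e<d$ is below $\eta_d$ if $n_d$ is large. For $e>d$, a pulse of stage $e$ meets $[1,n_d]$ with probability at most $q_e(n_d+w_e)$, which is below $3\eta_e$ if $n_e$ is large. Consequently,
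$$\|G_{n_d}^*-W(\tilde a)\|\xrightarrow{P}0.$$
The covariance function of $\tilde U$ tends to zero at infinity, and $n/l_n\to\infty$. Hence the Gram matrix of two independent copies of $\tilde a$ tends to $\vartheta I$ in probability. The two-copy criterion completes the proof. □

*Proof of Corollary 4.1*

For $G\ne0$, the distribution function of $\|G\|$ is continuous (Tsirelson, 1975). It is strictly increasing on $[0,\infty)$, since the support of $G$ is a linear space.

Under (B3), Theorem 3.1 gives $t_\gamma^*\ge\sqrt\vartheta\,c_\gamma-o_P(1)$, which proves the upper bound. Under (B4), Theorem 3.3 provides a sequence for which $t_\gamma^*\xrightarrow{P}\sqrt\vartheta\,c_\gamma$ along a subsequence. This proves the lower bound.

The special cases follow from Lemma 3.1. In (i), the value $\gamma$ is attained by the sequence of Theorem 3.2(ii) with $G'=0$. □

## REFERENCES

Anderson TW. 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* **6**: 170–176.

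Bücher A, Kojadinovic I. 2016. A dependent multiplier bootstrap for the sequential empirical copula process under strong mixing. *Bernoulli* **22**: 927–968.

Burton R, Denker M. 1987. On the central limit theorem for dynamical systems. *Transactions of the American Mathematical Society* **302**: 715–726.

Dehling H, Taqqu MS. 1989. The empirical process of some long-range dependent sequences with an application to $U$-statistics. *Annals of Statistics* **17**: 1767–1783.

Doukhan P, Lang G, Leucht A, Neumann MH. 2015. Dependent wild bootstrap for the empirical process. *Journal of Time Series Analysis* **36**: 290–314.

Dwivedi R, Feldheim ON, Gurel-Gurevich O, Ramdas A. 2019. The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields* **174**: 103–131.

Hahn J, Liao Z. 2021. Bootstrap standard error estimates and inference. *Econometrica* **89**: 1963–1977.

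Herrndorf N. 1983. Stationary strongly mixing sequences not satisfying the central limit theorem. *Annals of Probability* **11**: 809–813.

Hoeffding W. 1952. The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics* **23**: 169–192.

Ibragimov IA, Rozanov YA. 1978. *Gaussian Random Processes*. New York: Springer.

Marcus MB, Shepp LA. 1972. Sample behavior of Gaussian processes. In *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, vol. 2, pp. 423–441.

Radulović D. 1996. The bootstrap of the mean for strong mixing sequences under minimal conditions. *Statistics and Probability Letters* **28**: 65–72.

Rio E. 1998. Processus empiriques absolument réguliers et entropie universelle. *Probability Theory and Related Fields* **111**: 585–608.

Shao X. 2010. The dependent wild bootstrap. *Journal of the American Statistical Association* **105**: 218–235.

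Thouvenot J-P, Weiss B. 2012. Limit laws for ergodic processes. *Stochastics and Dynamics* **12**: 1150012.

Tsirelson VS. 1975. The density of the distribution of the maximum of a Gaussian process. *Theory of Probability and its Applications* **20**: 847–856.

Van der Vaart AW, Wellner JA. 1996. *Weak Convergence and Empirical Processes*. New York: Springer.
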